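\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\date{}

\begin{document}
\begin{center}
{\LARGE Optimal relative poverty lines for uniform estimation of poverty measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
This paper asks which relative poverty line should be used if a class of poverty indices is to be estimated with guaranteed precision under every continuous income distribution. Fractions of the mean or of a quantile give no such guarantee. We show that some scale-equivariant line gives the uniform rate $n^{-1/(2p)}$ if and only if the class of deprivation functions has finite $p$-variation. For the full Foster--Greer--Thorbecke (FGT) family, no line gives even uniform consistency. We then find an optimal line among those equal to a given fraction of the median on log-symmetric distributions. Its asymptotic minimax error is exactly $2\ell-1$ times that of a fixed line, where $\ell$ is the length of the class. The factor is $1$ for any single additive index, and $7/2$ when the three usual FGT indices share a line. Lines staying close to the median line and finite-sample tests for rank-weighted indices are also obtained.\\

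\textit{\textbf{2020 AMS Classification}}: 62C20, 62G05, 62G30, 62G35, 62P20.

\section{Introduction}
Let $Y>0$ be an income variable whose distribution function $G$ belongs to $\G$, the set of all continuous distribution functions on $(0,\infty)$. For a poverty line $z$, a weighting function $w$ and a deprivation function $f$, consider the index
\begin{equation}\label{J}
J(w,f)=\int_0^z w[G(y),G(z)]\,f(y/z)\,dG(y).
\end{equation}
This is the scale-invariant form of the functional studied by Seck and Lo \cite{SL}. The index FGT($\alpha$) has $w\equiv1$ and $f(t)=(1-t)^\alpha\,\mathbb{I}(t\le1)$. The cases $\alpha=0$ and $\alpha=1$ are the headcount ratio and the poverty gap.

In \cite{SL}, one relative line $z=z(G)$ serves a whole class of indices, and that line may be any asymptotically linear functional. Estimating it adds a term $\Delta$ to the variance, and in the data of that paper the size and sign of $\Delta$ change with the line and with the index. This suggests treating the line as the unknown. \textit{Given a class of indices, is there a relative line with which all of them can be estimated accurately, whatever the income distribution? If so, which line is best, and how much precision is lost compared with a fixed line?}

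We answer these questions for bounded additive indices. The answer depends on the \textit{length} $\ell$ of the class $\F$ of deprivation functions, that is, the length of the curve $t\mapsto(f(t))_{f\in\F}$ in the supremum norm. A line giving the uniform rate $n^{-1/2}$ exists exactly when $\ell<\infty$. Suppose moreover that the line must equal, say, 60\% of the median whenever log-income is symmetric. Then the best possible worst-case error is asymptotically $2\ell-1$ times that of a fixed line. It is attained by a line which balances the deprivation of the poor against the affluence of the rich. Table \ref{tab} gives examples. Errors are measured one index at a time, so the factor is not a multiplicity correction. It is the cost of making the indices share a line.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{lcc}
\hline
Class of indices & Length $\ell$ & Factor $2\ell-1$\\
\hline
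Any single index & $1$ & $1$\\
FGT(1), FGT(2) & $5/4$ & $3/2$\\
FGT(0), FGT(1), FGT(2) & $9/4$ & $7/2$\\
FGT($\alpha$), $0<\alpha_0\le\alpha\le\alpha_1$ & $1+\frac1e\log\frac{\alpha_1}{\alpha_0}$ & $1+\frac2e\log\frac{\alpha_1}{\alpha_0}$\\
Headcounts at $d$ fractions of $z$ & $d$ & $2d-1$\\
Poverty gaps at all lines in $[\tau z,z]$ & $1+\log\frac1\tau$ & $1+2\log\frac1\tau$\\
FGT($\alpha$), all $\alpha\ge1$ & $\infty$ & no uniform consistency\\
\hline
\end{tabular}
\end{center}
\caption{The cost of a relative line for some classes of indices.}\label{tab}
\end{table}

Earlier work takes the line as given. Preston \cite{P}, Zheng \cite{Z}, Berger and Skinner \cite{BeS} and Seck and Lo \cite{SL} study sampling errors at one regular distribution at a time; see \cite{SSK} for recent likelihood methods for rank-weighted indices. Two contributions are closer to ours. Cowell and Victoria-Feser \cite{CV} examine influence functions of poverty measures with an estimated line. Kock, Preinerstorfer and Veliyev \cite{KPV} prove that poverty measures with mean- or median-based lines are Lipschitz in the Kolmogorov distance, under restrictions on the support and the density. Our upper bounds need no such restrictions. Our lower bounds range over lines as well as estimators, and we know of no earlier bound of that kind.

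Section 2 constructs the lines and states the main theorems. Section 3 adds rank weights and derives finite-sample tests. Section 4 applies the results to the usual indices. The theorems are proved in the Appendix.

\section{Construction of the line and asymptotic results}
A \textit{deprivation function} is a non-increasing, left-continuous function $f$ on $(0,\infty)$ with $f(0+)=1$ and $f=0$ on $(1,\infty)$. Thus $f(t)=\nu_f([t,\infty))$ for a probability measure $\nu_f$ on $(0,1]$. The unbounded Watts index is excluded. Let $\F$ be a non-empty class of deprivation functions. In this section $w\equiv1$, and \eqref{J} becomes
$$J_f(G,z)=\int f(y/z)\,dG(y)=\int G(tz)\,\nu_f(dt).$$

A \textit{line} is any map $z:\G\to(0,\infty)$ such that $z(G(\cdot/s))=s\,z(G)$ for all $s>0$. No continuity, monotonicity or measurability is assumed. Put $J^z_f(G)=J_f(G,z(G))$. For an independent sample $Y_1,\dots,Y_n$ from $G$, the \textit{risk} of the line is
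$$R_n(z)=\sup_{f\in\F}\ \inf_{T}\ \sup_{G\in\G}\ \big(\E_G[T-J_f^z(G)]^2\big)^{1/2},$$
where $T$ runs over all estimators, which we may take with values in $[0,1]$. With a fixed poverty line, the same quantity is the minimax error for the mean of a variable in $[0,1]$, which is equivalent to $1/(2\sqrt n)$ \cite{HL}. Throughout, $k\in(0,1)$ is a fixed fraction and $\|\cdot\|$ is the supremum norm.

The usual lines fail, by the argument of Bahadur and Savage \cite{BaS}. Let $L$ be uniform on $[1,c]$, with $1<c<1/k$, and let $G_u=uL+(1-u)L(\cdot/\rho)$, with $\rho>c$. For the line $kG^{-1}(q)$, the index vanishes at $G_q$, while for $u<q$ its value at $G_u$ tends to $u$ as $\rho\to\infty$. The expectations of $T$ under these two laws differ by at most $n(q-u)$. Letting $u\uparrow q$ gives $R_n\ge q/2$ for every $n$. The same laws with $q=1$ give $R_n\ge1/2$ for $k$ times the mean, even over compactly supported distributions.\\

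A \textit{chain} consists of points $t_0>t_1>\dots>t_r>0$ and functions $f_1,\dots,f_r\in\F$. Its \textit{drops} are $d_i=f_i(t_i)-f_i(t_{i-1})$. For a convex increasing bijection $\varphi$ of $[0,\infty)$ and for $\varepsilon>0$, define
$$V_\varphi=\sup\sum_{i=1}^r\varphi(d_i),\qquad N(\varepsilon)=\sup\#\{i:d_i>\varepsilon\},$$
with suprema over all chains. When $\varphi(x)=x^p$, $p\geq 1$, we write $V_p$ and speak of the \textit{$p$-variation} of $\F$. The \textit{length} is $\ell=V_1\ge1$. The next lemma is the standard parametrization of a curve by its variation (see \cite{DN}).

\begin{lemma}\label{control}
If $V_\varphi<\infty$, there is a measure $\nu$ on $(0,1]$ of mass $V_\varphi$ such that
\begin{equation}\label{dom}
\varphi\big(\nu_f([s,t))\big)\le\nu([s,t))\qquad\text{for all } f\in\F,\ 0<s<t.
\end{equation}
In particular, $\ell$ is the least mass of a measure $\nu$ with $\nu\ge\nu_f$ for all $f\in\F$.
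\end{lemma}
\textbf{Proof.} Let $v(t)$ be the supremum of $\sum\varphi(d_i)$ over chains with $t_r\ge t$. Then $v$ is non-increasing, vanishes on $(1,\infty)$, and $v(0+)=V_\varphi$. Prolonging a chain to $t$ and then to $s$ gives $v(s)\ge v(t)+\varphi(f(s)-f(t))$. Define $\nu([t,\infty))=v(t-)$. Taking left limits in $s$ and $t$ gives \eqref{dom}. Finally, a measure dominating every $\nu_f$ has mass at least $\sum d_i$ for every chain. $\square$\\

Our lines are M-functionals in the sense of Huber \cite{H}. For a measure $\mu$ on $(0,\infty)$ of finite mass $M$, put
$$\Psi(G,z)=\int G(tz)\,\mu(dt).$$
This is continuous and non-decreasing in $z$, with limits $0$ and $M$. For $0<c<M$, the roots of $\Psi(G,z)=c$ therefore form a compact interval. Its geometric midpoint defines the \textit{$(\mu,c)$-line}.

The \textit{balanced line} is the case $\mu=\nu+\check\nu$, $c=V_\varphi$, where $\nu$ is given by Lemma \ref{control} and $\check\nu$ is its image under $t\mapsto1/(k^2t)$. Unless stated otherwise we take $\varphi(x)=x$, so that $M=2\ell$. With $z=km$, the equation reads
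\begin{equation}\label{bal}
\int G(kt\,m)\,\nu(dt)=\int\Big[1-G\Big(\frac{m}{kt}\Big)\Big]\nu(dt).
\end{equation}

Say that $G$ is \textit{log-symmetric} with centre $m$ if $Y/m$ and $m/Y$ have the same law; the centre is then a median. A line is \textit{calibrated} if $z(G)=km$ for every such $G$. Agreement with the centre of symmetry is a standard property of measures of location \cite{BL}, applied here to log-income. The balanced line is calibrated: if $G(y)+G(m^2/y)=1$ for all $y$, then $\Psi(G,kms)+\Psi(G,km/s)=2c$ for all $s>0$, so the interval of roots has geometric midpoint $km$.

Let $G_n$ be the empirical distribution function. Let $\widetilde G_n\in\G$ interpolate linearly between $(0,0)$ and the points $(Y_{j,n},j/n)$, where the $Y_{j,n}$ are the order statistics. Our estimators are
$$\hat z=z(\widetilde G_n),\qquad \hat J_n(f)=J_f(\widetilde G_n,\hat z).$$
Since $\|\widetilde G_n-G_n\|\le1/n$ almost surely, the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Ma} gives
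\begin{equation}\label{dkw}
\mathbb P\big(\|\widetilde G_n-G\|>x+1/n\big)\le2e^{-2nx^2},\qquad x>0.
\end{equation}
The following proposition transfers this bound to the indices. It does not require $\hat z$ to be close to $z(G)$.

\begin{proposition}\label{stab}
Let $G,H\in\G$ and $z,z'>0$. Put $D=\|G-H\|$ and $\delta=|\Psi(H,z')-\Psi(G,z)|$.
\begin{itemize}
\item[(a)] If $\mu\ge\nu_f$, then $|J_f(H,z')-J_f(G,z)|\le\max\{D,\,(M-1)D+\delta\}$.
\item[(b)] If \eqref{dom} holds with $\mu$ in place of $\nu$, then for every $f\in\F$,
$$\int|H(tz')-G(tz)|\,\nu_f(dt)\le D+\varphi^{-1}(MD+\delta).$$
\end{itemize}
\end{proposition}
\textbf{Proof.} By symmetry assume $z'\ge z$. Then $e(t):=H(tz')-G(tz)\ge-D$. For (a),
$$-D\le\int e\,d\nu_f=\int e\,d\mu-\int e\,d(\mu-\nu_f)\le\delta+(M-1)D.$$
For (b), we have $|e(t)|\le D+G(tz')-G(tz)$. By Fubini's theorem and Jensen's inequality,
\begin{align*}
\varphi\Big(\int[G(tz')-G(tz)]\,\nu_f(dt)\Big)&=\varphi\Big(\int\nu_f([y/z',y/z))\,dG(y)\Big)\\
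&\le\int\mu([y/z',y/z))\,dG(y)=\Psi(G,z')-\Psi(G,z).
\end{align*}
The last difference is at most $MD+\delta$. $\square$\\

We can now state the main results. The first says when a good line exists.

\begin{theorem}\label{t1}
(a) Some line satisfies $R_n(z)\to0$ if and only if $N(\varepsilon)<\infty$ for every $\varepsilon>0$. If this condition fails, every line has $\inf_nR_n(z)>0$.

(b) Let $p\ge1$. Some line satisfies $R_n(z)=O(n^{-1/(2p)})$ if and only if $V_p<\infty$.

When either condition holds, the corresponding conclusion is achieved by $\hat J_n$ and the balanced line for a suitable $\varphi$, even with the supremum over $f$ inside the expectation.
\end{theorem}

The second gives an optimal calibrated line and the exact constant.

\begin{theorem}\label{t2}
Assume $\ell<\infty$ and let $z^*$ be the balanced line. Then
$$\lim_{n\to\infty}\sqrt n\inf_{z\ {\rm calibrated}}R_n(z)=\lim_{n\to\infty}\sqrt n\,R_n(z^*)=\frac{2\ell-1}{2},$$
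and $\hat J_n$ attains this limit. Moreover,
\begin{equation}\label{lip}
\sup_{f\in\F}|J_f^{z^*}(G)-J_f^{z^*}(H)|\le(2\ell-1)\,\|G-H\|\qquad\text{for all }G,H\in\G,
\end{equation}
and no calibrated line satisfies \eqref{lip} with a smaller constant.
\end{theorem}

The third shows how close one may stay to the customary lines. For $0<a<b<1$, let $\mathcal Z_{a,b}$ be the set of lines with $a\le G(z(G)/k)\le b$ for all $G$. Such a line is $k$ times a quantile whose order may vary in $[a,b]$. Let $\mathcal M$ be the set of $G\in\G$ for which $x\mapsto\log(1-G(e^x))$ is concave. It contains every law whose log-income has a log-concave density, in particular the lognormal, gamma, Weibull, Pareto, Singh--Maddala and Dagum laws.

\begin{theorem}\label{t3}
Assume $\ell<\infty$.

(a) Put $A_{a,b}=\int_a^b[u(1-u)]^{-1/2}du$. The lower and upper limits of $\sqrt n\inf_{z\in\mathcal Z_{a,b}}R_n(z)$ lie between
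$$\frac{a\ell}{A_{a,b}}-\frac12\qquad\text{and}\qquad\max\Big\{\frac12,\ \frac{b\ell\sqrt{a(1-a)}}{b-a}\Big\}.$$
As $a,b\to q\in(0,1)$, both bounds are equivalent to $\ell\,q^{3/2}(1-q)^{1/2}/(b-a)$.

(b) There is a line $z$ which equals $k$ times the median at every $G\in\mathcal M$ and satisfies
$$\sup_{f\in\F}|J_f^z(G)-J_f^z(H)|\le4\ell\,\|G-H\|\qquad\text{for all }G,H\in\G.$$
In particular $R_n(z)=O(n^{-1/2})$.
\end{theorem}

\noindent\textbf{Remark 1.} The lower bounds have a common source. A relative line must move when population mass is shifted between distant income levels. As it moves past a narrow cluster of incomes, it makes the indices change one after another, by a total amount proportional to $\ell$. The shift of mass has bounded Fisher length, so some index must change quickly compared with the information in the sample. The proofs use only mixtures of lognormal laws. Assuming a smooth positive density would therefore not alter the three theorems.\\

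\noindent\textbf{Remark 2.} Inequality \eqref{lip} is also a global robustness bound. Contaminating $G$ by a fraction $\varepsilon$ of any continuous law changes each index by at most $(2\ell-1)\varepsilon$, including the effect on the line.

\section{Testing procedures}
We return to the weighted index \eqref{J}. Put $W(u,v)=\int_0^uw(s,v)\,ds$ for $0\le u\le v\le1$. Let $\mathcal W$ be a class of non-negative weights satisfying
$$|W(u,v)-W(u',v')|\le C_1|u-u'|+C_2|v-v'|.$$
Bounding the partial derivatives of $W$ gives $(C_1,C_2)=(2,0)$ for the Shorrocks weight $2(1-u)$. It gives $(\kappa+1,1)$ for the Kakwani weight $(\kappa+1)(1-u/v)^\kappa$, of which Sen's is the case $\kappa=1$. Let $J(w,f)$ be computed with the balanced line of $\F$, and let $\hat J_n(w,f)$ be the same functional evaluated at $\widetilde G_n$.

\begin{proposition}\label{band}
Assume that $\ell<\infty$, and that $C_2=0$ or $\F$ contains the headcount ratio. Put $C=(C_1+C_2)(2\ell+1)$. For all $G\in\G$, $n\ge1$ and $x>0$,
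$$\mathbb P\Big(\sup_{(w,f)\in\mathcal W\times\F}|\hat J_n(w,f)-J(w,f)|>C\,(x+1/n)\Big)\le2e^{-2nx^2}.$$
If $\mathcal W=\{1\}$, one may take $C=2\ell-1$.
\end{proposition}
\textbf{Proof.} Since $G$ is continuous, Fubini's theorem gives $J(w,f)=\int W[G(tz),G(z)]\,\nu_f(dt)$, and likewise for $\widetilde G_n$. Hence
$$|\hat J_n(w,f)-J(w,f)|\le C_1\int|\widetilde G_n(t\hat z)-G(tz)|\,\nu_f(dt)+C_2|\widetilde G_n(\hat z)-G(z)|.$$
Apply Proposition \ref{stab}(b) with $\delta=0$ to $f$ and, if $C_2>0$, to the headcount ratio, whose measure is the unit mass at $1$. The right-hand side is then at most $C\|\widetilde G_n-G\|$, and \eqref{dkw} concludes. For $\mathcal W=\{1\}$, use Proposition \ref{stab}(a). $\square$\\

Consider now independent samples of sizes $n_F,n_G$ from $F,G\in\G$, and the proportionality hypothesis of \cite{SL},
$$H_0:\ J_F(w,f)=\lambda J_G(w,f),\qquad\lambda>0.$$
For a level $\gamma$, put $e_n=\sqrt{\log(4/\gamma)/(2n)}+1/n$, and reject when
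$$|\hat J_F(w,f)-\lambda\hat J_G(w,f)|>C\,(e_{n_F}+\lambda e_{n_G}).$$
By Proposition \ref{band}, the probability of any false rejection, over all $(w,f,\lambda)$ at once, is at most $\gamma$. This holds for all sample sizes, and no density is estimated. We do not claim that the constant $C$ is optimal for rank-weighted indices.

\section{Application to the usual indices}
\textbf{One index.} Here $\nu=\nu_f$ and $\ell=1$, so the balanced line has the same asymptotic minimax error as a fixed line. For the poverty gap, \eqref{bal} becomes
$$\E\Big(1-\frac{Y}{km}\Big)_+=\E\Big(1-\frac{m}{kY}\Big)_+.$$
The right-hand side is a richness index of Peichl, Schaefer and Scheicher \cite{PSS}.

For the headcount ratio, \eqref{bal} says that as many people lie below $km$ as above $m/k$. If $J$ is this common proportion, both variances in Lemma \ref{mse} below equal $J(1-J)$. Therefore
$$n\,\E_G(\hat J_n-J)^2\le J(1-J)+o(1)\qquad\text{uniformly in }G\in\G.$$
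Now $J(1-J)/n$ is the variance of the sample proportion when the line is known. So for this index and this line, the correction $\Delta$ of \cite{SL} is never positive.\\

\noindent\textbf{Several indices.} By Lemma \ref{control}, $\ell$ is the mass of the upper envelope of the measures $\nu_f$. For FGT(1) and FGT(2) it is $\int_0^1\max\{1,2(1-t)\}\,dt=5/4$. Each headcount adds a unit atom. For the gaps $(1-t/s)_+$, $\tau\le s\le1$, the envelope has density $1/\max(t,\tau)$ and mass $1+\log(1/\tau)$.

In the variable $x=-\log(1-t)$, the measure of FGT($\alpha$) has density $\alpha e^{-\alpha x}$. Maximizing over $\alpha\in[\alpha_0,\alpha_1]$ gives
$$\ell=\int_0^{1/\alpha_1}\alpha_1e^{-\alpha_1x}dx+\int_{1/\alpha_1}^{1/\alpha_0}\frac{dx}{ex}+\int_{1/\alpha_0}^\infty\alpha_0e^{-\alpha_0x}dx=1+\frac1e\log\frac{\alpha_1}{\alpha_0}.$$

\noindent\textbf{Slower rates.} Fix $\alpha,\tau\in(0,1)$ and consider FGT($\alpha$) at all lines in $[\tau z,z]$, that is, the functions $(1-t/s)_+^\alpha$, $\tau\le s\le1$. On an interval of length $h$ every drop is at most $(h/\tau)^\alpha$. If the interval lies in $[\tau,1]$, taking $s$ at its right end gives a drop of at least $h^\alpha$. Hence $V_p<\infty$ exactly when $p\alpha\ge1$, and the best polynomial rate over all lines is $n^{-\alpha/2}$.\\

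\noindent\textbf{Classes with no good line.} The drop of FGT($2^j$) between $2^{-j-1}$ and $2^{-j}$ tends to $e^{-1/2}-e^{-1}>1/5$. Thus $N(1/5)=\infty$ for the family FGT($\alpha$), $\alpha\ge1$, and no line makes it uniformly estimable. The same follows for all convex deprivation functions, and for the class of all continuous monotone ones used in \cite{SL}. It also holds for headcounts at all lines in $[\tau z,z]$, where $N(1/2)=\infty$. With a fixed line, each of these classes is estimable at rate $n^{-1/2}$, by \eqref{dkw}.

\section*{Appendix}
The proof has four parts. Part I gives the inequality behind all the lower bounds. Parts II, III and IV prove Theorems \ref{t1}, \ref{t2} and \ref{t3}.

\subsection*{Part I: a crossing inequality}
For $F_0,F_1\in\G$, define the path
$$G_\theta=\cos^2(\theta/2)\,F_0+\sin^2(\theta/2)\,F_1,\qquad0\le\theta\le\pi.$$
Then $\|G_\theta-G_{\theta'}\|\le|\theta-\theta'|/2$. We first record a form of the classical link between risk and modulus of continuity \cite{DL}. For every line $z$, every $f\in\F$ and every $n$,
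\begin{equation}\label{cr}
|J_f^z(G_\theta)-J_f^z(G_{\theta'})|\le R_n(z)\,\big(2+\sqrt n\,|\theta-\theta'|\big).
\end{equation}
To see this, let $R>R_n(z)$ and let $T\in[0,1]$ have root mean squared error at most $R$ on $\G$. Generate each observation by first drawing a label which selects $F_0$ or $F_1$. For $0<\theta<\pi$, the score of the $n$ labels has mean $0$ and variance $n$, and the derivative of $\E_\theta T$ is the covariance of $T$ with this score. Its absolute value is thus at most $R\sqrt n$. Since also $|\E_\theta T-J_f^z(G_\theta)|\le R$, letting $R\downarrow R_n(z)$ gives \eqref{cr}.

\begin{alemma}\label{cross}
Let $L\in\G$ and $\eta>0$. Suppose that $G_\theta\ge\eta L$ as measures for $\theta_0\le\theta\le\theta_1$, and that
$$z(G_{\theta_0})\le s_0<s_1<\dots<s_r\le z(G_{\theta_1}).$$
Then there are $A_1,\dots,A_r\ge0$, with sum at most $A:=\theta_1-\theta_0$, such that for all $i$, all $n$ and all $f\in\F$,
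$$\eta\,[J_f(L,s_i)-J_f(L,s_{i-1})]\le2R_n(z)+\big(\sqrt nR_n(z)+\tfrac12\big)A_i.$$
\end{alemma}
\textbf{Proof.} Let $\tau_i=\inf\{\theta\in[\theta_0,\theta_1]:z(G_\theta)\ge s_i\}$ and $A_i=\tau_i-\tau_{i-1}\geq 0$. There are points $\theta'$ arbitrarily close to $\tau_i$ with $z(G_{\theta'})\ge s_i$. There are also points $\theta$ arbitrarily close to $\tau_{i-1}$ with $z(G_\theta)\le s_{i-1}$: take $\theta=\theta_0$ if $\tau_{i-1}=\theta_0$, and $\theta<\tau_{i-1}$ otherwise. Since $f(y/s)$ is non-decreasing in $s$,
\begin{align*}
\eta\,[J_f(L,s_i)-J_f(L,s_{i-1})]&\le J_f(G_\theta,s_i)-J_f(G_\theta,s_{i-1})\\
&\le J_f(G_\theta,z(G_{\theta'}))-J_f^z(G_\theta)\\
&\le J_f^z(G_{\theta'})-J_f^z(G_\theta)+\tfrac12|\theta'-\theta|.
\end{align*}
Apply \eqref{cr} and let $\theta'\to\tau_i$, $\theta\to\tau_{i-1}$. $\square$\\

Call a chain \textit{regular} if $t_0<1/k$ and every $f_i$ is continuous at every $t_j$. Regular chains suffice to compute $V_\varphi$ and $N(\varepsilon)$. Indeed, among the points above $1$ only the smallest matters, and it can be moved into $(1,1/k)$. By left-continuity, a small shift of all points to the left then avoids the countably many discontinuities and changes the drops arbitrarily little.

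Let $L_\sigma$ be the law of $e^{\sigma Z}$, with $Z$ standard normal. For a regular chain put $s_i=1/t_i$, so that $k<s_0<\dots<s_r$. Then
$$d_i(\sigma):=J_{f_i}(L_\sigma,s_i)-J_{f_i}(L_\sigma,s_{i-1})\longrightarrow d_i,\qquad\sigma\to0.$$
Whenever Lemma \ref{cross} applies with $L=L_\sigma$ and these $s_i$, summing over $i$ gives
\begin{equation}\label{sum}
\sqrt n\,R_n(z)\ge\frac{\eta\sum_id_i(\sigma)-A/2}{A+2r/\sqrt n}.
\end{equation}

\subsection*{Part II: proof of Theorem \ref{t1}}
\textit{Sufficiency.} For (b), take $\varphi(x)=x^p$. For (a), take
$$\varphi(x)=\sum_{j\ge1}2^{-j}\,\frac{(x-2^{-j})_+}{N(2^{-j})}.$$
As $1\le N(2^{-j})<\infty$, this is a convex increasing bijection of $[0,\infty)$, and $V_\varphi\le1$. For the associated balanced line, Proposition \ref{stab}(b) with $\delta=0$ gives
$$\sup_{f\in\F}|\hat J_n(f)-J_f^z(G)|\le D+\varphi^{-1}(2V_\varphi D),\qquad D=\|\widetilde G_n-G\|\le 1.$$
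Both conclusions now follow from \eqref{dkw}.\\

\noindent\textit{Necessity.} Let $z$ be a line with $\inf_nR_n(z)=0$. We first show that there are $\eta\in(0,1)$ and $K<\infty$ such that
\begin{equation}\label{anchor}
s/K\le z\big((1-\eta)L_1(\cdot/s)+\eta L\big)\le Ks\qquad\text{for all }s>0,\ L\in\G.
\end{equation}
By equivariance it suffices to treat $s=1$. Fix $f\in\F$. Since $L_1$ has full support, $J_f^z(L_1)\in[\kappa,1-\kappa]$ for some $\kappa>0$. Choose $n_0$ with $R_{n_0}(z)\le\kappa/12$. Then choose $0<\eta\le\kappa/4$ with $2\arcsin\sqrt\eta\le n_0^{-1/2}$.

Let $G=(1-\eta)L_1+\eta L$. Inequality \eqref{cr}, on the path from $L_1$ to $L$, gives $|J_f^z(G)-J_f^z(L_1)|\le\kappa/4$. Also $|J_f(L_1,z(G))-J_f^z(G)|\le\eta$. Hence $J_f(L_1,z(G))\in[\kappa/2,1-\kappa/2]$. As $J_f(L_1,\cdot)$ tends to $0$ at $0$ and to $1$ at $\infty$, this proves \eqref{anchor}.

Now take any regular chain and any $\sigma>0$, and put
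$$F_0=(1-\eta)L_1(\cdot/s_-)+\eta L_\sigma,\qquad F_1=(1-\eta)L_1(\cdot/s_+)+\eta L_\sigma,$$
with $s_-=s_0/K$ and $s_+=Ks_r$. By \eqref{anchor}, Lemma \ref{cross} applies on $[0,\pi]$. So there are $A_i\ge0$ with $\sum A_i\le\pi$ and
\begin{equation}\label{key}
\eta\,d_i(\sigma)\le2R_n(z)+\big(\sqrt nR_n(z)+\tfrac12\big)A_i\qquad\text{for all }i,n.
\end{equation}

For (a), given $\varepsilon>0$, fix $n$ with $2R_n(z)\le\eta\varepsilon/2$. For small $\sigma$, every $i$ with $d_i>\varepsilon$ has $d_i(\sigma)>\varepsilon$. Since $R_n(z)\le1$, \eqref{key} then gives $A_i\ge\eta\varepsilon/(2\sqrt n+1)$. Thus $N(\varepsilon)\le\pi(2\sqrt n+1)/(\eta\varepsilon)<\infty$.

For (b), suppose $R_n(z)\le Bn^{-1/(2p)}$ for all $n$. If $A_i>0$, take $n=\lceil A_i^{-2}\rceil$ in \eqref{key}. Then $R_n(z)\le BA_i^{1/p}$, $\sqrt nA_i\le\sqrt{1+\pi^2}<4$ and $A_i/2\le2A_i^{1/p}$. Therefore
$$\eta\,d_i(\sigma)\le(6B+2)A_i^{1/p}.$$
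If $A_i=0$, the same bound follows by letting $n\to\infty$. Summing the $p$-th powers and letting $\sigma\to0$ gives $V_p\le\pi[(6B+2)/\eta]^p$. $\square$

\subsection*{Part III: proof of Theorem \ref{t2}}
The estimator need not be asymptotically normal, because $G$ need not be differentiable. Its mean squared error is nevertheless bounded by the larger of two variances.

\begin{alemma}\label{mse}
Consider a $(\mu,c)$-line with $\mu\ge\nu_f$, and put $\bar f(t)=(\mu-\nu_f)([t,\infty))$. There are numbers $\varepsilon_n\to0$, depending only on $n$ and $M$, such that for all $G\in\G$, with $z=z(G)$,
$$n\,\E_G[\hat J_n(f)-J_f(G,z)]^2\le\max\{\Var f(Y/z),\ \Var\bar f(Y/z)\}+\varepsilon_n.$$
\end{alemma}
\textbf{Proof.} Realize the sample by applying $G^{-1}$ to uniform variables. Then $\sqrt n(G_n-G)=\mathbb U_n\circ G$, where $\mathbb U_n$ is the uniform empirical process. By \cite{KMT}, we may assume that there are Brownian bridges $\mathbb B_n$ with $\E\|\mathbb U_n-\mathbb B_n\|^2\to0$. Put $D_n=n^{-1/2}\|\mathbb U_n\|+1/n$, so that $\|\widetilde G_n-G\|\le D_n$.

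The difference $G(t\hat z)-G(tz)$ has one sign for all $t$, and $\Psi(G,z)=c=\Psi(\widetilde G_n,\hat z)$. Hence
$$\int|G(t\hat z)-G(tz)|\,\mu(dt)=|\Psi(G,\hat z)-\Psi(\widetilde G_n,\hat z)|\le MD_n.$$
So the integrand exceeds $n^{-1/4}$ on a set of $\mu$-measure at most $Mn^{1/4}D_n$. Let $\omega_n$ be the modulus of continuity of $\mathbb B_n$. For $\lambda=\nu_f$ and for $\lambda=\mu$, it follows that
\begin{equation}\label{lin}
\Big|\sqrt n\int(\widetilde G_n-G)(t\hat z)\,\lambda(dt)-\int\mathbb B_n(G(tz))\,\lambda(dt)\Big|\le\xi_n,
\end{equation}
where
$$\xi_n=M\Big(\|\mathbb U_n-\mathbb B_n\|+n^{-1/2}+\omega_n(n^{-1/4})+2n^{1/4}D_n\|\mathbb B_n\|\Big).$$
The fourth moments of $\|\mathbb U_n\|$ and $\|\mathbb B_n\|$ are bounded, so $\E\xi_n^2\to0$. This expectation depends only on $n$ and $M$.

For $s\le s'$, the inequality $\mu\ge\nu_f$ gives
$$0\le J_f(G,s')-J_f(G,s)\le\Psi(G,s')-\Psi(G,s).$$
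Thus there is a non-random, non-decreasing, $1$-Lipschitz function $\chi$ with $\chi(0)=0$ and
$$\sqrt n\,[J_f(G,s)-J_f(G,z)]=\chi\big(\sqrt n\,[\Psi(G,s)-c]\big),\qquad s>0.$$
Extend $\chi$ to $\mathbb R$ with the same properties. Define the centred, jointly Gaussian variables
$$U=\int\mathbb B_n(G(tz))\,\nu_f(dt),\qquad S=-\int\mathbb B_n(G(tz))\,\mu(dt).$$
They satisfy $\E U^2=\Var f(Y/z)$ and $\E(U+S)^2=\Var\bar f(Y/z)$. Taking $s=\hat z$ and using \eqref{lin} twice, we get
$$\big|\sqrt n\,[\hat J_n(f)-J_f(G,z)]-U-\chi(S)\big|\le2\xi_n.$$
Write $U=\beta S+U'$, with $U'$ centred and independent of $S$. Since $\chi(S)$ lies between $0$ and $S$,
$$\E[U+\chi(S)]^2\le\E U'^2+\max\{\beta^2,(\beta+1)^2\}\,\E S^2=\max\{\E U^2,\ \E(U+S)^2\}.$$
This maximum is at most $M^2$, so Minkowski's inequality finishes the proof. $\square$\\

\noindent\textit{Upper bounds.} For the balanced line $M=2\ell$. The functions $f$ and $\bar f$ take values in $[0,1]$ and $[0,2\ell-1]$. Both variances in Lemma \ref{mse} are therefore at most $(2\ell-1)^2/4$, and $\limsup\sqrt nR_n(z^*)\le\ell-1/2$. Inequality \eqref{lip} is Proposition \ref{stab}(a) with $\delta=0$.\\

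\noindent\textit{Lower bounds.} We join two log-symmetric laws with distant centres by a short path. Fix a regular chain, $\sigma>0$ and $\beta\in(0,1)$. Choose $\rho>1$ with $k\sqrt\rho\ge s_r$. For $j\in\mathbb Z$ let $L^{(j)}=L_\sigma(\cdot/\rho^j)$, and put
$$F_0=(1-\beta)\sum_{j\ge0}\beta^jL^{(-j)},\qquad F_1=(1-\beta)\sum_{j\ge0}\beta^jL^{(j+1)}.$$
Let $\cos\theta_0=(1-\beta)/(1+\beta)$ and $\theta_1=\pi/2$.

At $\theta_0$ the weight of $F_0$ is $1/(1+\beta)$, so $L^{(j)}$ has weight proportional to $\beta^{|j|}$. Thus $G_{\theta_0}$ is log-symmetric with centre $1$. At $\theta_1$ the laws $L^{(-j)}$ and $L^{(j+1)}$ have equal weights, so $G_{\theta_1}$ is log-symmetric with centre $\sqrt\rho$. Every calibrated line therefore satisfies
$$z(G_{\theta_0})=k<s_0,\qquad z(G_{\theta_1})=k\sqrt\rho\ge s_r.$$
On $[\theta_0,\theta_1]$ the weight of $F_0$ is at least $1/2$. So Lemma \ref{cross} applies with
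$$L=L_\sigma,\qquad\eta=\frac{1-\beta}{2},\qquad A=\arcsin\frac{1-\beta}{1+\beta}.$$
The right-hand side of \eqref{sum} does not depend on the line. Hence
$$\liminf_{n\to\infty}\sqrt n\inf_{z\ {\rm calibrated}}R_n(z)\ge\frac\eta A\sum_id_i(\sigma)-\frac12.$$
Let $\beta\to1$, so that $\eta/A\to1$. Then let $\sigma\to0$ and take the supremum over chains. The bound becomes $\ell-1/2$.

Finally, suppose a calibrated line satisfies \eqref{lip} with constant $C$. In the proof of Lemma \ref{cross}, the right-hand side of \eqref{cr} may then be replaced by $C|\theta-\theta'|/2$. This gives $\eta\sum d_i(\sigma)\le(C+1)A/2$, and the same limits yield $C\ge2\ell-1$. $\square$

\subsection*{Part IV: proof of Theorem \ref{t3}}
Here $\nu$ is the measure of mass $\ell$ from Lemma \ref{control}, and $\delta_{1/k}$ is the unit mass at $1/k$.\\

\noindent\textit{Upper bound in (a).} Take
$$\mu=\nu+K\delta_{1/k},\qquad K=\frac{a\ell}{b-a},\qquad M=\frac{b\ell}{b-a},\qquad c=aM=bK.$$
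Since $K\,G(z/k)\le\Psi(G,z)\le M\,G(z/k)$, the $(\mu,c)$-line belongs to $\mathcal Z_{a,b}$. The variable $\bar f(Y/z)$ lies in $[0,M-1]$ and has mean $c-J$, where $J=J_f^z(G)\in[0,1]$. Its variance is therefore at most
$$(c-J)(M-1-c+J)\le c(M-c)=M^2a(1-a).$$
As $\Var f(Y/z)\le1/4$, Lemma \ref{mse} gives the bound.\\

\noindent\textit{Lower bound in (a).} Fix a regular chain and $0<a'<a<b<b'<1$. Take $F_0=L_\sigma$ and $F_1=L_\sigma(\cdot/\rho)$. Let the weight of $F_0$ decrease from $b'$ at $\theta_0$ to $a'$ at $\theta_1$, so that $A=A_{a',b'}$ and $\eta=a'$. For every $z\in\mathcal Z_{a,b}$,
$$L_\sigma\big(z(G_{\theta_0})/k\big)\le b/b'<1,\qquad L_\sigma\big(z(G_{\theta_1})/(k\rho)\big)\ge a-a'>0.$$
Since $s_0>k$, the first inequality gives $z(G_{\theta_0})\le s_0$ for all small $\sigma$. The second gives $z(G_{\theta_1})\ge s_r$ for large $\rho$. These choices of $\sigma$ and $\rho$ do not depend on the line. Apply \eqref{sum}, and let $n\to\infty$, then $\sigma\to0$, then $(a',b')\to(a,b)$. The supremum over chains gives $a\ell/A_{a,b}-1/2$.\\

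\noindent\textit{Proof of (b).} We use McShane's extension formula \cite{Mc}. Extending a procedure from a set of well-behaved inputs is also a familiar device in private estimation of the median \cite{TVZ}. Here we extend the level $c$, and recover the line from it.

Let $\mu=\nu+\delta_{1/k}$, so that $M=\ell+1$. By concavity, each $G\in\mathcal M$ is strictly increasing where $0<G<1$, and so has a unique median $m_G$. Put
$$c(G)=\Psi(G,km_G)=\frac12+\int G(kt\,m_G)\,\nu(dt)\in[1/2,M/2].$$
Let $G,H\in\mathcal M$ with $m_G\le m_H$, and let $D=\|G-H\|$. For $0<s\le1$, concavity gives
$$\frac{1-G(sm_H)}{1-G(sm_G)}\ge\frac{1-G(m_H)}{1-G(m_G)}\ge1-2D.$$
Thus $0\le G(sm_H)-G(sm_G)\le2D$, and $|H(sm_H)-G(sm_G)|\le3D$. It follows that $|c(G)-c(H)|\le3\ell D$. For any $G\in\G$, define
$$\bar c(G)=\min\Big\{\frac M2,\ \inf_{H\in\mathcal M}\big[c(H)+3\ell\,\|G-H\|\big]\Big\}.$$
This function extends $c$, is $3\ell$-Lipschitz, and takes values in $[1/2,M/2]$. It is scale invariant, because $\mathcal M$, $c$ and the norm are.

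Let $z(G)$ be the geometric midpoint of the roots of $\Psi(G,z)=\bar c(G)$. This is a line. For $G\in\mathcal M$ the only root is $km_G$, since the term $G(z/k)$ is strictly increasing there. Proposition \ref{stab}(a), with $M-1=\ell$ and $\delta\le3\ell D$, gives the constant $4\ell$. The bound on $R_n(z)$ follows from \eqref{dkw}. $\square$

\end{document}
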